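# Optimal Pan-Private Counting Under Repeated Intrusions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dwork, Naor, Pitassi and Rothblum (STOC 2010) built an ε-differentially private counter for $T$ rounds that withstands one intrusion into its memory. Except with probability β, its error is $O(\log(1/\beta)\log^{2.5}T/\varepsilon)$. For constant β the optimal dependence on $T$ is now known to be $\log^2T$, but the known way of surviving $k$ intrusions multiplies the error by $\sqrt{k+1}$.

We construct a counter that withstands $k+1$ intrusions at unknown times, provided an alarm is raised somewhere between each two. It stores $O(\log T)$ integers and has error

$$O\Big(\big(\log^2(2+\varepsilon T)+\sqrt{k\log(1/\beta)}+\log(1/\beta)\big)/\varepsilon\Big).$$

Up to the trivial bound $T$, this is optimal in all four parameters. Under concentrated differential privacy we also find the leading constant of the optimal mean squared error in the high-privacy limit. In particular, one unannounced intrusion doubles this error, whereas $o(\log^2T)$ announced intrusions are asymptotically free.

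## 1. INTRODUCTION

A private counter reads a stream of $T$ bits and publishes an estimate of the running sum after each one, while hiding any single bit. The problem was introduced by Dwork, Naor, Pitassi and Rothblum [8] and by Chan, Shi and Song [5], who both place noise on a binary tree. The counter of [8, Theorem 4.1] is moreover *pan-private* [9]: it stays private when an adversary who sees all outputs also reads the memory once.

The basic accuracy question was recently closed. A careful analysis of the tree gives maximum error $O(\log^2T/\varepsilon)$. Bairaktari, Dahl and Larsen [2] and Harrison and Leeman [12] proved that this is optimal, and [12] gives the tight form $\log^2(\varepsilon T)/\varepsilon$ for small ε. These results concern expected error without intrusions. They leave three questions about the theorem of [8].

**Repeated Intrusions.** Consider a health agency that publishes a running case count for many years. Its server may be subpoenaed many times. It may also be broken into, with the operators learning only later that something happened. Some notice is essential: Amin, Joseph and Mao [1] showed that pure privacy against two arbitrary unannounced intrusions is equivalent to sequentially interactive local privacy, where counting has error $\Omega(\sqrt T)$.

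For $k$ announced intrusions, [5] adds fresh noise to the stored partial sums after each one. For constant ε and β the resulting error is of order $\sqrt{k+1}\,\log^2T$. The lower bound of [8, Theorem 4.3] is $\Omega(\sqrt k)$. Must the two costs multiply?

**Rare Failures.** The tree has error $O(\log T\cdot\log(T/\beta)/\varepsilon)$ with probability $1-\beta$. The product $\log T\cdot\log(1/\beta)$ is inherent to that mechanism, since each of its noise variables has scale about $\log T/\varepsilon$. Can a pan-private counter with small memory avoid it?

**The Price of Pan-Privacy.** With Gaussian noise, the square-root factorization of Fichtenberger, Henzinger and Upadhyay [10] improves on the tree, and its leading constant is optimal among factorization mechanisms [13]. Can the same accuracy be achieved when the memory may be read?

## 2. OVERVIEW OF OUR RESULTS

**An Optimal Counter.** We show that the costs of time, intrusions and confidence add (Theorem 4.3). The counter uses $O(\log T)$ integers of state, has expected update time $\mathrm{poly}(\log T,1/\varepsilon)$, and needs to know neither $k$ nor β. It keeps the optimal error $O(\log^2T/\varepsilon)$ under $\log^4T$ intrusions. With a single intrusion, as in [8], it keeps that error down to failure probability $T^{-\log T}$. The earlier bounds in these two cases were $O(\log^4T/\varepsilon)$ and $O(\log^3T/\varepsilon)$.

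**Negative Results.** The bound is tight for all $\varepsilon\le1/4$, $\beta\le1/8$ and $k\le T$, even if every intrusion is announced at once (Theorem 4.5). The $\log^2$ term of the lower bound is taken from [12]. For fixed ε we also determine the optimal error against any prescribed family of intrusion patterns with no alarms at all (Corollary 4.6).

**The Exact Price of Intrusions.** Let $L=(\ln T)/\pi$. Under ρ-concentrated privacy, the optimal mean squared error over all counters is $\Phi/(2\rho)$ up to a factor $1+O(\rho)+o(1)$, where $\Phi\ge cL^2$ solves

$$\Phi-cL^2-cL^2\ln\frac{\Phi}{cL^2}=k .$$

Here $c=1$ for $k$ announced intrusions, and $c=2$ for $k+1$ unannounced intrusions separated by $k$ alarms (Theorem 5.1). Taking $k=0$ shows that the single intrusion of [8] costs a factor of two.

**Techniques.** The privacy proof in [8] shifts noise either before or after the protected event, according to when the intrusion occurs. We give these two jobs to two independent Markov chains, one run forward and one run backward. This lets us use noise with long-range dependence.

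For pure privacy, we penalize the whole noise tree by its largest partial sum. The penalty is in the spirit of the exponential and $K$-norm mechanisms [14, 11] and of the $\ell_\infty$ noise of Steinke and Ullman [16]. We show that the penalized tree can be generated in either direction with small memory.

The sharp lower bound uses score functions, as in the Bayesian form [3] of the Hammersley–Chapman–Robbins inequality. Nikolov and Tang [15] applied the classical form to unbiased private mechanisms. What intrusions add is that scores on opposite sides of an intrusion are orthogonal.

## 3. DEFINITIONS AND TOOLS

### 3.1 Differential Privacy Basics

Two streams in $\{0,1\}^T$ are *adjacent* if they differ in one position. A randomized map is *ε-differentially private* (ε-DP) [7] if the probability of any event changes by a factor of at most $e^\varepsilon$ between adjacent streams. For streams at distance $j$ the factor is then at most $e^{\varepsilon j}$ (group privacy). The map is *ρ-zCDP* [4] if its laws on adjacent streams have Rényi divergence of order $a$ at most $a\rho$, for all $a>1$. Translating a standard Gaussian vector by $\delta$ gives divergence $a\|\delta\|^2/2$.

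Throughout, $\ell=\ln(1/\beta)$ and $z_+=\max(z,0)$. The discrete Laplace law $\mathrm{DLap}(\gamma)$ gives $z\in\mathbb Z$ probability proportional to $e^{-\gamma|z|}$. For ξ with this law and $|\theta|\le\gamma/2$,

$$\mathbb E e^{\theta\xi}=\Big(1-\frac{\sinh^2(\theta/2)}{\sinh^2(\gamma/2)}\Big)^{-1}\le\frac1{1-\theta^2/\gamma^2}\le e^{2\theta^2/\gamma^2}.\tag{1}$$

Let $J_n$ be the $n\times n$ lower-triangular matrix of ones, so that $J_Tx$ lists the true counts. We use two known results.

**Theorem 3.1** ([12, Theorem 1]). *There are constants $c_0,C_0>0$ such that if $\varepsilon\le1$ and $\varepsilon T\ge C_0$, every ε-DP map $\mathcal K:\{0,1\}^T\to\mathbb R^T$, online or not, satisfies $\max_x\mathbb E\|\mathcal K(x)-J_Tx\|_\infty\ge c_0\ln^2(\varepsilon T)/\varepsilon$.*

**Fact 3.2** (see [13]). *The singular values of $J_n$ are $\big(2\sin\frac{(2i-1)\pi}{4n+2}\big)^{-1}$ for $1\le i\le n$.*

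### 3.2 Pan-Privacy with Alarms

A counter starts with blank memory and runs in atomic steps. An *input step* reads a bit $x_t$ and outputs an estimate $y_t$. An *alarm step* reads and outputs nothing. The first step is alarm 0, the initialization. At most $k$ further alarms occur, at times the counter does not know in advance. Each step may use fresh coins, which are lost unless written to the state. State spaces are standard Borel.

A *cut* is a moment before or after a step. *Epoch* $i$ consists of the input steps and cuts after alarm $i$ and before the next alarm, if any. For a set $I$ of cuts, the adversary's *view* consists of all outputs and the states at the cuts in $I$.

**Definition 3.3.** A counter is *ε-pan-private* in one of the following models if the view is ε-DP for every placement of the alarms and every permitted set $I$. The ρ-zCDP version is defined in the same way.

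- In the *announced model*, $I$ may contain only cuts immediately preceding alarms.
- In the *unannounced model*, $I$ may contain any one cut from each epoch.

A cut at which the memory is blank may always be added to $I$. The unannounced model is the more demanding one. For $k=0$ it is the event-level model of [8], while the announced model is ordinary privacy under continual observation.

A *gap* $(a,b]$ is the set of steps between cuts $a<b$. It is *protected* if privacy is guaranteed for $I=\{a,b\}$.

A counter is *$(\alpha,\beta)$-accurate* if $\Pr[\|y-J_Tx\|_\infty>\alpha]\le\beta$ for every stream and placement of alarms. Its *mean squared error* is the maximum of $\mathbb E(y_t-(J_Tx)_t)^2$ over streams, placements and times.

## 4. AN OPTIMAL EVENT-LEVEL COUNTER

We first describe the counter with an abstract source of noise. The same description will serve in Section 5.

A *generator of length $N$* consists of a random vector ω (the *seed*), states $X_1,\dots,X_N$ that are functions of ω, and values $Z_s$ that are functions of $X_s$. It must satisfy two conditions:

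1. $X_1,\dots,X_N$ is a Markov chain.
2. There are fixed vectors $\delta_1,\dots,\delta_N$ such that replacing any ω by $\omega+\delta_r$ leaves $X_s$ unchanged for $s<r$, and increases $Z_s$ by 1 for $s\ge r$.

Put $\delta_{N+1}=0$ and let $X_0$ be an empty state. The reversal of a Markov chain is a Markov chain. So the states can be sampled in either order while storing only the current one, and the seed is needed only in the analysis.

> **Figure 1: The Counter**
>
> **Parameters.** Integers $q\ge1$ and $N>\lfloor T/q\rfloor$. For each epoch $i$, a law for a number $\xi_i$ and a generator of length $N$. Initially $reg=out=0$.
>
> **Alarm $i$.**
> 1. Draw $\xi_i$ and add it to $reg$. Do not store $\xi_i$.
> 2. Erase any existing chains. Start two independent copies of the generator: a *forward* chain at index 0 and a *backward* chain at index $N$.
>
> **Input $x_t$.**
> 1. Add $x_t$ to $reg$.
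> 2. If $q$ divides $t$, *refresh*: move the forward chain up one index; set $out$ to $reg$ plus the current values of the two chains; move the backward chain down one index.
> 3. Output $out$.

The counter also stores the time, the epoch number and the two indices. None of these depends on the data.

**Lemma 4.1.** *Fix the alarms and a set $I$ permitted in the unannounced model. Let $x,x'$ differ only in that $x_t=1$ and $x'_t=0$, where step $t$ lies in epoch $i$. There is a fixed translation of the noise such that the view on $x'$ with translated noise equals the view on $x$ with the original noise. The translation adds 1 to at most one of $\xi_i,\xi_{i+1}$, and adds some $\pm\delta_r$ to one seed of epoch $i$. In the announced model this holds even if the forward chain is omitted.*

*Proof.* Let $r-1$ be the number of refreshes in epoch $i$ before step $t$.

Suppose epoch $i$ has no intrusion before step $t$, as is always the case in the announced model. Add 1 to $\xi_i$ and subtract $\delta_{N-r+2}$ from the backward seed. In the run on $x'$, the register is larger by 1 from alarm $i$ until just before step $t$, and agrees with the run on $x$ from then on. The first $r-1$ backward values are smaller by 1 and the others are unchanged, so all outputs agree. After those $r-1$ refreshes, the backward chain has index at most $N-r+1$, where its states are unchanged. Thus the two runs have equal states at all cuts before alarm $i$ and after step $t$, and these include all of $I$.

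Suppose instead that the intrusion of epoch $i$ precedes step $t$. Add $\delta_r$ to the forward seed, and add 1 to $\xi_{i+1}$ if there is another alarm. Before step $t$ the forward index is at most $r-1$, so the states agree. From step $t$ to the end of the epoch, the register is smaller by 1 and each forward value used is larger by 1, so the outputs agree. The next alarm restores the register and erases both chains, after which the states agree again. ∎

**The Tilted Tree.** Fix $0<\gamma\le1$ and $N=2^h$ with $h\ge1$. The seed assigns an integer $\eta_v$ to each node $v$ of a complete binary tree with leaves $1,\dots,N$. Let $S_v$ be the sum of η along the path from the root to $v$, and let $M=\max_v|S_v|$. Let $P$ be the law under which the $\eta_v$ are independent $\mathrm{DLap}(\gamma/h)$ variables. The seed has the tilted law

$$Q(\eta)=\frac{P(\eta)\,w(M)}{\mathbb E_P\,w(M)},\qquad w(m)=e^{-\gamma(m-B)_+},\qquad B=\frac{2h(h+3)}{\gamma}.$$

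Let $\mathrm{path}_s$ list the values $S_v$ on the path to leaf $s$. Let $M_s^-$ and $M_s^+$ be the maxima of $|S_v|$ over the nodes strictly to the left and strictly to the right of this path; an empty maximum is 0. Set $X_s=(\mathrm{path}_s,M_s^-)$, and let $Z_s$ be the value of $S$ at leaf $s$.

**Lemma 4.2.** *The tilted tree is a generator whose states consist of $h+2$ integers. Moreover:*

(a) *$e^{-2\gamma}\le Q(\eta+\delta_r)/Q(\eta)\le e^{2\gamma}$ for all η and $r$.*

(b) *$Q(M>B+u)\le2e^{-\gamma u}$ for $u\ge0$.*

(c) *Starting the chain, or moving it one step in either direction, takes $\mathrm{poly}(h,1/\gamma)$ real arithmetic operations in expectation.*

*Proof.* Under $P$, the nodes left and right of the path are independent given $\mathrm{path}_s$. The weight $w(M)$ depends on the left nodes only through $M_s^-$. Hence under $Q$, given $X_s$, the two sides are independent and the left side has the same conditional law as under $P$. Earlier states are functions of $X_s$ and the left side, and later states are functions of $X_s$ and the right side. This is the Markov property.

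The leaves $r,\dots,N$ are the leaves of at most $h$ disjoint complete subtrees. Let $\delta_r$ be the indicator of their roots. Adding $\delta_r$ increases $S_v$ by 1 inside these subtrees and changes no other $S_v$, which gives condition 2. It changes each of $P(\eta)$ and $w(M)$ by a factor of at most $e^\gamma$, which gives (a).

Apply (1) with $\theta=\gamma/(2h)$ and take a union bound over the nodes:

$$P(M>B+u)\le 2\cdot2^{h+1}(4/3)^{h+1}e^{-(h+3)-\gamma u/(2h)}\le\tfrac12e^{-\gamma u/(2h)}.\tag{2}$$

So $\mathbb E_Pw(M)\ge1/2$ and $Q\le2w(M)P$. This gives (b).

For (c), let $H_j(z,m)$ be the $P$-probability that a subtree with $j$ levels, whose parent has value $z$, has all $|S_v|\le m$. Then $H_0=1$ and

$$H_j(z,m)=\sum_{|z'|\le m}P(\eta_v=z'-z)\,H_{j-1}(z',m)^2 .$$

Given the path, the distribution function of $M_s^\pm$ under $P$ is a product of at most $h$ such terms. So $M_s^\pm$ can be sampled by inversion, in time polynomial in $h$ and the sampled value. We now use rejection sampling. Let $g(\mathrm{path}_s)$ be the expected cost of one of the trials below. By (2), $\mathbb E_Pg=\mathrm{poly}(h,1/\gamma)$.

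To move up from $X_s$, draw $\mathrm{path}_{s+1}$ and $M_{s+1}^+$ from $P$ given $\mathrm{path}_s$. Together with $X_s$ these determine $X_{s+1}$ and $M$. Accept with probability $w(M)$. A trial succeeds with probability $p=\mathbb E_P[w(M)\mid X_s]$, and $Q(X_s)\le2pP(X_s)$. The expected cost $\mathbb E_Q[g/p]$ is therefore at most $2\mathbb E_Pg$.

To move down from $X_s$, draw $X_{s-1}$ from $P$ given $\mathrm{path}_s$, and accept if it reproduces the stored $M_s^-$. Now $p=P(M_s^-\mid\mathrm{path}_s)$ and $Q(X_s)\le2p\,w(M_s^-)P(\mathrm{path}_s)$. The expected cost is at most $2\sum_{m\ge0}w(m)\,\mathbb E_Pg=O(B\,\mathbb E_Pg)$.

Finally, $X_N$ determines $M$. It is sampled by drawing from $P$ and accepting with probability $w(M)$. ∎

**Theorem 4.3.** *Let $0<\varepsilon\le1$, $\gamma=\varepsilon/3$ and $q=\lceil1/\varepsilon\rceil$. Let $h\ge1$ be least with $2^h>\lfloor T/q\rfloor$. Run Figure 1 with the tilted tree and $\xi_i\sim\mathrm{DLap}(\gamma)$. For every $k$, the counter is ε-pan-private in the unannounced model. For every $\beta\le1/2$, it is $(\alpha,\beta)$-accurate with*

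$$\alpha=O\Big(\frac{\log^2(2+\varepsilon T)+\sqrt{k\log(1/\beta)}+\log(1/\beta)}{\varepsilon}\Big).$$

*It stores $O(h)$ integers between steps and uses $\mathrm{poly}(h,1/\varepsilon)$ expected operations per step.*

*Proof.* The resource bounds follow from Lemma 4.2.

**Accuracy.** The error at a refresh in epoch $i$ is $\xi_0+\dots+\xi_i$ plus two generator values. At any time, fewer than $q$ inputs have arrived since the last refresh, or since the start. By Lemma 4.2(b), with probability at least $1-\beta/2$ all of the at most $2(k+1)$ trees satisfy

$$M\le B+\gamma^{-1}\ln(8(k+1)/\beta).$$

By (1) and Doob's maximal inequality, for $0<\theta\le\gamma/2$,

$$\Pr\Big[\max_i|\xi_0+\dots+\xi_i|>u\Big]\le2\exp\big(2(k+1)\theta^2/\gamma^2-\theta u\big).$$

Take $\theta=\frac\gamma2\min\{1,\sqrt{\ell/(k+1)}\}$. The right side is at most $\beta/2$ for

$$u=\frac{\ell/2+\ln(4/\beta)}{\theta}=O\Big(\frac{\sqrt{k\ell}+\ell}{\varepsilon}\Big).$$

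The claim follows since $B=O(\log^2(2+\varepsilon T)/\varepsilon)$ and $\ln(k+1)\le\sqrt k$.

**Pan-Privacy.** The translation of Lemma 4.1 is a bijection on noise outcomes. By Lemma 4.2(a), it changes the probability of each outcome by a factor of at most $e^{\gamma}e^{2\gamma}=e^\varepsilon$ in either direction. The same bound therefore holds for the probability of each view. ∎

Privacy also holds when the adversary chooses inputs, alarms and intrusions adaptively. Once its coins are fixed, the probability of a transcript equals the probability of that transcript in the non-adaptive run it describes, and the pointwise bound applies.

### 4.1 A Matching Lower Bound

The next lemma adds the dependence on ε and β to the $\sqrt k$ bound of [8]. As in [8, 1], we treat a protected gap as a local randomizer. The divergence calculation is of the kind used in local privacy [6].

**Lemma 4.4.** *Let $\varepsilon\le1$, $\beta\le1/8$ and $k\ge\max\{\ell,160^2\}$. Suppose that, for some placement of alarms, an $(\alpha,\beta)$-accurate counter has $k$ disjoint gaps, each protected with ε-DP and each containing at least $d$ inputs. Then $\alpha\ge\frac1{20}\min\{kd,\sqrt{k\ell}/\varepsilon\}$.*

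*Proof.* Let $j=\min\{d,\lfloor1/\varepsilon\rfloor\}$ and $p=\min\{1,\sqrt{\ell/k}/(5\varepsilon j)\}$. Note that $kp\ge32$. In experiment 0 the stream is all zeros. In experiment 1, each gap independently has its first $j$ inputs set to 1 with probability $p$. Let $P_0,P_1$ be the joint laws of the outputs and the states at the endpoints of all the gaps.

Fix a gap. Given the state at its start, let $K_1$ and $K_0$ be the laws of its outputs and final state with and without the $j$ ones. The law of the starting state does not depend on these inputs. So group privacy gives $e^{-\varepsilon j}\le dK_1/dK_0\le e^{\varepsilon j}$ for almost every starting state, whatever the earlier inputs were. Since $\varepsilon j\le1$,

$$\mathrm{KL}\big((1-p)K_0+pK_1\,\big\|\,K_0\big)\le p^2\,\mathbb E_{K_0}\Big(\frac{dK_1}{dK_0}-1\Big)^2\le(2p\varepsilon j)^2.$$

Outside the gaps the two experiments have the same transitions. The chain rule gives $\mathrm{KL}(P_1\|P_0)\le4\ell/25$.

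Suppose $\alpha<jkp/4$, and let $E$ be the event $y_T>\alpha$. Then $P_0(E)\le\beta$. In experiment 1, Chebyshev's inequality shows that the count is at least $jkp/2$ with probability at least $7/8$, so $P_1(E)\ge3/4$. By data processing, $\mathrm{KL}(P_1\|P_0)\ge\frac34\ell-\ln2\ge\ell/4$, a contradiction.

Hence $\alpha\ge\frac14\min\{jk,\sqrt{k\ell}/(5\varepsilon)\}$. Finally, $jk\ge\min\{kd,k/(2\varepsilon)\}$ and $k\ge\sqrt{k\ell}$. ∎

**Theorem 4.5.** *Let $\varepsilon\le1/4$, $\beta\le1/8$ and $0\le k\le T$. In both models, the optimal error of an ε-pan-private counter at failure probability β is*

$$\Theta\Big(\min\Big\{T,\ \frac{\log^2(2+\varepsilon T)+\sqrt{k\log(1/\beta)}+\log(1/\beta)}{\varepsilon}\Big\}\Big).$$

*Proof.* Theorem 4.3 and the counter that always outputs 0 give the upper bound. For the lower bound, take an $(\alpha,\beta)$-accurate counter in the announced model. We treat the three terms separately.

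**The term $\ell/\varepsilon$.** Let $j=\min\{T,\lfloor\ell/(2\varepsilon)\rfloor\}$ and suppose $\alpha<j/2$. The event $y_T>\alpha$ has probability at most β on the zero stream, and at least $1-\beta$ on a stream with $j$ ones. Group privacy gives $1-\beta\le e^{\ell/2}\beta=\sqrt\beta$, which is false. So $\alpha=\Omega(\min\{T,\ell/\varepsilon\})$.

**The term $\sqrt{k\ell}/\varepsilon$.** If $k<\max\{\ell,160^2\}$, the previous bound suffices. Otherwise let $d=\lfloor T/k\rfloor$ and place alarms after inputs $d,2d,\dots,kd$. The cuts preceding alarms $0,\dots,k$ delimit $k$ protected gaps. Apply Lemma 4.4, using $kd\ge T/2$.

**The term $\log^2(2+\varepsilon T)/\varepsilon$.** If $\varepsilon T$ is bounded by a constant, the first bound already gives $\Omega(T)$. Otherwise define an offline mechanism by reweighting the law of the outputs on $x$ by $\exp(-\varepsilon(\|y-J_Tx\|_\infty-\alpha)_+)$ and normalizing. Between adjacent streams, the unnormalized measure and its total mass each change by a factor of at most $e^{2\varepsilon}$, so this mechanism is $4\varepsilon$-DP. The total mass is at least $1/2$, so its expected error is at most $\alpha+2\sup_{z\ge0}ze^{-\varepsilon z}\le\alpha+1/\varepsilon$. Theorem 3.1 completes the proof. ∎

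### 4.2 Intrusions That Are Never Reported

Suppose there are no alarms after initialization, but the set of intrusion times belongs to a known nonempty family $\mathcal I$ of subsets of $\{0,\dots,T\}$. Consider the intervals $(a,b]$ with $a<b$ in a common member of $\mathcal I$. Let ν be the largest number of them that are pairwise disjoint.

**Corollary 4.6.** *For fixed $\varepsilon\le1/4$ and all $\beta\le1/8$, the optimal error of a counter whose view is ε-DP for every $I\in\mathcal I$ is $\Theta(\min\{T,\log^2T+\sqrt{\nu\ell}+\ell\})$.*

*Proof.* The lower bound is proved as above, using Lemma 4.4 with $k=\nu$ and $d=1$. For the upper bound, the greedy algorithm for intervals finds ν times that meet all the intervals. Use Theorem 4.3, performing an alarm as the last part of the input step at each of these times. Every $I\in\mathcal I$ then has at most one cut per epoch. ∎

For example, if intrusions are only known to be at least $d$ rounds apart, the optimal error for constant β is $\Theta(\log^2T+\sqrt{T/d})$.

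## 5. THE EXACT PRICE OF INTRUSIONS

For $A>0$ and $u\ge A$, let $F(u)=u-A-A\ln(u/A)$. This function is increasing and convex, with $F'(u)=1-A/u$. Let $\Phi(A,k)$ be the solution of $F(u)=k$. It is increasing and concave in $k$, and $\Phi(\lambda A,\lambda k)=\lambda\Phi(A,k)$. Consequently $\Phi(\lambda A,k)/\Phi(A,k)$ lies between 1 and λ. Substituting into $F$ and using $0\le\ln(1+z)\le z$ for $z\ge0$ gives

$$A+k\le\Phi(A,k)\le(\sqrt A+\sqrt k)^2.\tag{3}$$

Let $V_1$ and $V_2$ be the infima of the mean squared error over all ρ-zCDP counters in the announced and unannounced models, respectively. There is no restriction on memory, and the counters may be biased or nonlinear.

**Theorem 5.1.** *Fix $\rho>0$ and $c\in\{1,2\}$, and let $L=(\ln T)/\pi$. As $T\to\infty$, uniformly for $0\le k\le T/\ln^2T$,*

$$(1-o(1))\,\frac{\Phi(cL^2,k)}{e^{2\rho}-1}\ \le\ V_c\ \le\ (1+o(1))\,\frac{\Phi(cL^2,k)}{2\rho}.$$

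The shape of Φ comes from dividing the privacy budget differently in different epochs. Early register noise stays in every later output, so early epochs should spend more of the budget on keeping it small. For $c=1$ and $k=L^2$ we get $\Phi\approx3.15L^2$, whereas the best fixed division in the construction below gives $4L^2$.

*Proof of the upper bound.* Use Figure 1 with $q=1$ and $N=T+1$, omitting the forward chain if $c=1$. Following [10], let $R$ be the lower-triangular Toeplitz matrix with $\binom{2j}{j}4^{-j}$ on its $j$th subdiagonal. These are the coefficients of $(1-z)^{-1/2}$, so $R^2=J_N$. Their squares are at most $1/(\pi j)$ for $j\ge1$. Hence every row and column of $R$ has squared norm at most $\Lambda=1+(1+\ln T)/\pi$.

Let $A=c\Lambda^2$. Put $u_i=\Phi(A,k+1-i)$ for $0\le i\le k+1$, and $s_i=1/F'(u_i)$ for $0\le i\le k$. The $s_i$ increase with $i$, and $1/s_i+A/u_i=1$. In epoch $i$ take

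$$\xi_i\sim\mathcal N\Big(0,\frac{s_i}{2\rho}\Big),\qquad\omega\sim\mathcal N\Big(0,\frac{\Lambda u_i}{2\rho A}I_N\Big),\qquad X_s=(\omega_1,\dots,\omega_s),\qquad Z=R\omega .$$

This is a generator, with $\delta_r$ the $r$th column of $R$.

**Accuracy.** Convexity of $F$ gives $s_i\le u_i-u_{i+1}$. Concavity of Φ and (3) give $u_i-u_{i+1}\le\Phi(A,1)-A\le2\sqrt A+1$. In epoch $i$, the mean squared error multiplied by $2\rho$ is at most

$$s_0+\dots+s_i+u_i\ \le\ u_0+(u_i-u_{i+1})\ \le\ \Phi(A,k)+4\sqrt A+2 .$$

Since $\Lambda/L\to1$, this is $(1+o(1))\Phi(cL^2,k)$.

**Pan-Privacy.** After standardizing the Gaussians, the translation of Lemma 4.1 has squared length at most $2\rho/s_i+2\rho A/u_i=2\rho$. By data processing, the view is ρ-zCDP. ∎

### 5.1 A Lower Bound for Arbitrary Counters

We will turn any counter into a factorization of a prefix-sum matrix, in which intrusions force certain vectors to be orthogonal. We need the trace-norm bound used in [13], allowing for a perturbation of rank one.

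**Lemma 5.2.** *Let $g_1,\dots,g_n,v_1,\dots,v_n$ lie in a Hilbert space. If the matrix $(\langle g_t,v_j\rangle)_{t,j}$ differs from $J_n$ by a matrix of rank at most one, then $\max_t\|g_t\|\cdot\max_j\|v_j\|\ge(\ln n-1)/\pi$.*

*Proof.* The trace norm of the matrix is at most $n\max_t\|g_t\|\max_j\|v_j\|$. By Weyl's inequality, it is at least the sum of all singular values of $J_n$ except the largest. By Fact 3.2, this sum is at least $\sum_{i=2}^nn/(\pi i)\ge n(\ln n-1)/\pi$. ∎

**The Input Distribution.** Fix a counter with mean squared error $V<\infty$. Let

$$m=\lceil\ln T\rceil,\qquad n=\Big\lfloor\frac{T}{12m(k+1)}\Big\rfloor,\qquad\kappa=(1+1/m)e^{2\rho}-1 .$$

Then $n\to\infty$ uniformly in $k$. Give each of the $k+1$ epochs $n$ consecutive pairs of blocks, each block consisting of $6m$ inputs. Leftover inputs are zeros at the end of the stream. For each block $b$, draw an independent Poisson variable $\theta_b$ with mean $m$. Fill the block with $\min\{\theta_b,6m\}$ ones followed by zeros.

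We work in the Hilbert space of square-integrable random variables. Let $y_{i,t}$ be the output at the end of pair $t$ of epoch $i$. Define

$$e_{i,t}=\sqrt\kappa\,\Big(\sum_b\theta_b-y_{i,t}\Big),$$

where the sum is over all blocks read by that time. Since $\mathbb E(\theta_b-6m)_+^2\le\mathbb Ee^{\theta_b-6m}\le e^{-4m}$, truncation changes the sum by at most $Te^{-2m}\le1/T$ in norm. Therefore

$$\|e_{i,t}\|^2\le U:=\kappa(\sqrt V+1/T)^2.\tag{4}$$

We use only cuts that do not split a block. For such a cut $a$, let $\mathcal F_a$ be generated by all states and outputs up to $a$, and by the $\theta_b$ of the blocks before $a$.

**Lemma 5.3.** *Suppose block $b$ lies in a protected gap $(a,a']$. There is an $\mathcal F_{a'}$-measurable variable ψ with $\mathbb E[\psi\mid\mathcal F_a]=0$ and $\|\psi\|\le1$, such that $\langle e_{i,t},\psi\rangle$ equals 1 if $\theta_b$ occurs in the sum defining $e_{i,t}$, and equals 0 otherwise.*

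*Proof.* Let $W$ consist of the outputs up to $a'$ and the states at $a$ and $a'$. Let $P_\theta$ be its law given θ, and let $\theta^-$ be θ with $\theta_b$ decreased by 1. Define

$$D=\frac{\theta_b}{m}\cdot\frac{dP_{\theta^-}}{dP_\theta}(W),$$

with $D=0$ when $\theta_b=0$. This is $\mathcal F_{a'}$-measurable, because $P_\theta$ depends only on blocks before $a'$. The streams of θ and $\theta^-$ are equal or adjacent. The Rényi bound of order 2 therefore gives $\mathbb ED^2\le e^{2\rho}\,\mathbb E\theta_b^2/m^2=1+\kappa$.

Consider a second experiment, in which $\theta_b-1$ is Poisson with mean $m$ and the counter reads the stream of $\theta^-$. Then $D$ is the density of $(\theta,W)$ in the second experiment relative to the first. It is also the density of $(\theta,W,y)$, where $y$ is the full output sequence. Indeed, given $(\theta,W)$, the later outputs depend only on the state at $a'$ and the later inputs.

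In the second experiment, $(\theta^-,y)$ has the law that $(\theta,y)$ has in the first. So $\mathbb E[(D-1)e_{i,t}]$ equals $\sqrt\kappa$ if $\theta_b$ occurs in $e_{i,t}$, and 0 otherwise.

Finally, let $G$ consist of the blocks before $a$ (with their $\theta$-values), the outputs up to $a$, and the state at $a$. The conditional law of $(\theta,W)$ given $\mathcal F_a$ depends only on $G$. Also $G$ is a function of $(\theta,W)$ with the same law in both experiments. Hence $\mathbb E[D\mid\mathcal F_a]=\mathbb E[D\mid G]=1$. Take $\psi=(D-1)/\sqrt\kappa$. ∎

*Proof of the lower bound in Theorem 5.1.* Append a dummy alarm $k+1$ that blanks the memory. Let $a_i^-$ and $a_i^+$ be the cuts just before and just after alarm $i$. The *window* of epoch $i$ is $(a_i^-,a_i']$, where $a_i'=a_{i+1}^-$ if $c=1$ and $i<k$, and $a_i'=a_{i+1}^+$ otherwise. Each step lies in at most $c$ windows. Let

$$\Pi_i=\mathbb E[\,\cdot\mid\mathcal F_{a_i'}]-\mathbb E[\,\cdot\mid\mathcal F_{a_i^-}].$$

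This is an orthogonal projection.

**Short Vectors from Intrusions.** For each pair $j$ of epoch $i$, we construct $v_{i,j}$ in the range of $\Pi_i$ with

$$\|v_{i,j}\|^2\le1/c,\qquad\langle e_{i',t},v_{i,j}\rangle=\mathbf 1[(i,j)\le(i',t)],\tag{5}$$

where the order is lexicographic. If $c=1$, the window is a protected gap, and we apply Lemma 5.3 to the first block of the pair.

If $c=2$, let τ be the cut between the two blocks of the pair. The gaps $(a_i^-,\tau]$ and $(\tau,a_{i+1}^+]$ are both protected. Lemma 5.3 gives ψ for the first block and $\psi'$ for the second. They are orthogonal, because ψ is $\mathcal F_\tau$-measurable and $\mathbb E[\psi'\mid\mathcal F_\tau]=0$. So $v_{i,j}=(\psi+\psi')/2$ satisfies (5).

**The Trade-off Within an Epoch.** Among the vectors $\Pi_ie_{i',t}$ with $(i',t)\ge(i,n)$, let $f_i$ have least norm, and put $\sigma_i=\|f_i\|^2/c$. Thus $\sigma_i$ measures the error that epoch $i$ passes on to later epochs. By (5), $\langle f_i,v_{i,j}\rangle=1$ for all $j$. Hence

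$$\tilde v_j=v_{i,j}-\frac{f_i}{\|f_i\|^2}\qquad\text{satisfies}\qquad\|\tilde v_j\|^2\le\frac{1-1/\sigma_i}{c}.$$

The matrix $(\langle\Pi_ie_{i,t},\tilde v_j\rangle)_{t,j}$ differs from $J_n$ by a matrix of rank at most one. From now on let $A=c\,(\ln n-1)^2/\pi^2$. Lemma 5.2 shows that $\sigma_i>1$ and that, for some $t$,

$$\|\Pi_ie_{i,t}\|^2\ge\frac{A}{1-1/\sigma_i}.$$

The windows of epochs $l\le i-2$ end before $a_i^-$ and cover each step at most $c$ times. By orthogonality of martingale increments,

$$\big\|\mathbb E[e_{i,t}\mid\mathcal F_{a_i^-}]\big\|^2\ge\frac1c\sum_{l\le i-2}\|\Pi_le_{i,t}\|^2\ge\sum_{l\le i-2}\sigma_l .$$

These two components of $e_{i,t}$ are orthogonal. Put $U_i=U-\sum_{l\le i-2}\sigma_l$. Then (4) gives $U_i\ge A/(1-1/\sigma_i)$, and so

$$U_i>A\qquad\text{and}\qquad F'(U_i)\ge1/\sigma_i\qquad(0\le i\le k).\tag{6}$$

**Summing over Epochs.** Let $\Delta=1+\sqrt A$, so that $F'(A+\sqrt A)=1/\Delta$. Put

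$$\bar\sigma_i=\min\{\sigma_i,\Delta\},\qquad z_i=U+2\Delta+\sqrt A-\sum_{l<i}\bar\sigma_l .$$

Then $z_{i+1}\ge U_i+\sqrt A$. By (6), $F'(z_{i+1})\ge\max\{1/\sigma_i,1/\Delta\}=1/\bar\sigma_i$. Convexity gives $F(z_i)-F(z_{i+1})\ge1$ for $0\le i\le k$. Summing yields $F(z_0)\ge k$, that is,

$$U\ge\Phi(A,k)-3\sqrt A-2=(1-o(1))\,\Phi(A,k).$$

If $k\le\ln^3T$, then $A/(cL^2)\to1$. If $k>\ln^3T$, then (3) shows that $\Phi(A,k)$ and $\Phi(cL^2,k)$ are both $(1+o(1))k$. In either case $U\ge(1-o(1))\Phi(cL^2,k)$. Since $\kappa\to e^{2\rho}-1$, the theorem follows from the definition of $U$ in (4). ∎

The two sides of Theorem 5.1 differ by the factor $(e^{2\rho}-1)/(2\rho)$, which tends to 1 as $\rho\to0$. We have not determined the exact constant for fixed ρ, or the leading constant under pure privacy.
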